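\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{stmaryrd,booktabs,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\Hs}{\widetilde H^{\downarrow}}
\newcommand{\Hp}{\overline H^{\uparrow}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\PSC}{\mathrm{PSC}}
\newcommand{\BEC}{\mathrm{BEC}}

\begin{document}

\title{Optimal R\'enyi Information Combining with Quantum Side Information at Orders Four and Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mrs.~Gerber's Lemma identifies binary symmetric channels as the side information that minimizes the entropy of a sum of two independent bits. With quantum side information, pure state channels can do better. The optimal bound is conjectured to have two branches, one for each family. For the sandwiched conditional R\'enyi entropy, Hirche, Guan and Tomamichel verified this at order $\alpha=2$, where the branches coincide and the bound is an identity. We prove the two-branch bound at $\alpha=4$ and $\alpha=5$, where the branches differ, for arbitrary priors and side information of any finite dimension. At these orders we obtain the exact range of the combined entropy, and from it the optimal variable node bounds for the Petz--Arimoto entropies of orders $1/4$ and $1/5$. At $\alpha=5$ we also find the minimum for any number of bits of equal entropy. For all other $\alpha\neq1$ we give optimal bounds under the assumption that one of the two channels is classical or a pure state channel.
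\end{abstract}

\section{Introduction}

The analysis of polar codes and of belief propagation repeatedly meets one question: how uncertain is the sum of two independent bits, if we know only how uncertain each of them is~\cite{Arikan,RU}? Answers are called \emph{bounds on information combining}. For the Shannon entropy and classical side information the extremes are known. The entropy of the sum is smallest when the bits are observed through binary symmetric channels (BSC), which is \emph{Mrs.~Gerber's Lemma} of Wyner and Ziv~\cite{WZ}. It is largest for binary erasure channels (BEC)~\cite{RU}.

Hirche and Reeb~\cite{HR} found that the classical lower bound fails when the side information is quantum. For sufficiently noisy observations, a pure state channel (PSC) leaves less entropy in the sum than a BSC does. They proved weaker lower bounds and conjectured that the true minimum is always attained by two BSCs or by two PSCs.

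The classical bounds were extended to R\'enyi entropies in~\cite{Hirche}. Hirche, Guan and Tomamichel~\cite{HGT} then gave a chain rule linking the check node and variable node entropies
\begin{align}
\Hs_\alpha(X_1+X_2|B_1B_2)\qquad\text{and}\qquad \Hp_{1/\alpha}(X_2|X_1+X_2,B_1B_2),
\end{align}
formulated the BSC-PSC conjecture for every order $\alpha$, and proved it for $\alpha=2$. At that order the combined entropy is a function of the two individual entropies, so every channel is extremal and quantum side information behaves like classical side information. To our knowledge, the conjecture had not been established at any order at which its two branches differ.

We prove it for $\alpha=4$ and $\alpha=5$ (Theorem~\ref{thm:main}). The difficulty is that the optimizer jumps from one family to the other, so the proof has to be tight at two separate places. We describe each channel by its entropy and two non-negative coordinates. One coordinate vanishes on classical channels, the other vanishes on PSCs, and channel duality exchanges them. A dimension-free trace inequality gives a linear constraint on the coordinates that is tight at the BSC, and duality gives a second one that is tight at the PSC. We then show that two channels obeying these constraints cannot violate both branches at once.

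The chain rule of~\cite{HGT} turns the result into optimal variable node bounds (Corollary~\ref{cor:var}). At $\alpha=5$ we also treat check nodes of any degree whose inputs have equal entropy (Theorem~\ref{thm:many}). At the remaining orders $\alpha\ne1$ we obtain optimal bounds only when one channel is classical or a PSC (Proposition~\ref{prop:general}). We do not prove the conjecture for the von Neumann entropy. The proofs are collected in the appendix.

\bigskip
\noindent\textbf{Previous results:} Logarithms are natural. We write $h_\alpha$ for the binary R\'enyi entropy, $h_\alpha^{-1}$ for its inverse with values in $[0,\frac12]$, and $p\ast q=p(1-q)+q(1-p)$. For $H_1,H_2\in[0,\log2]$ put $K_i=e^{(1-\alpha)H_i}$, $\delta_\alpha=2^{1-\alpha}$ and
\begin{align}
f_\alpha^{\BSC}(H_1,H_2)&=h_\alpha\big(h_\alpha^{-1}(H_1)\ast h_\alpha^{-1}(H_2)\big),\\
f_\alpha^{\PSC}(H_1,H_2)&=H_1+H_2-\log2+f_\alpha^{\BSC}(\log2-H_1,\log2-H_2),\\
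f_\alpha^{\BEC}(H_1,H_2)&=\frac1{1-\alpha}\log\left[\delta_\alpha+\frac{(K_1-\delta_\alpha)(K_2-\delta_\alpha)}{1-\delta_\alpha}\right].
\end{align}
In the next two statements $(X_1,B_1)$ and $(X_2,B_2)$ are independent, $H_i=\Hs_\alpha(X_i|B_i)$ and $H_{12}=\Hs_\alpha(X_1+X_2|B_1B_2)$. The entropy is defined in~\eqref{eq:Hs}.

\begin{theorem}[Classical bounds, {\cite[Theorems IV.8, IV.9 and Lemma IV.10]{Hirche}}]\label{thm:classical}
Let $B_1,B_2$ be classical and finite. For $\alpha\in(0,1)\cup(1,2]\cup[3,\infty)$,
\begin{align}
f_\alpha^{\BSC}(H_1,H_2)\le H_{12}\le f_\alpha^{\BEC}(H_1,H_2).
\end{align}
Both inequalities are reversed for $\alpha\in[2,3]$.
\end{theorem}

\begin{conjecture}[{\cite[Conjectures V.5 and V.6]{HGT}}]\label{conj}
Theorem~\ref{thm:classical} remains true for quantum $B_1,B_2$ once $f_\alpha^{\BSC}$ is replaced by
\begin{align}\label{eq:falpha}
f_\alpha(H_1,H_2)=\begin{cases}f_\alpha^{\BSC}(H_1,H_2),&H_1+H_2\le\log2,\\ f_\alpha^{\PSC}(H_1,H_2),&H_1+H_2\ge\log2.\end{cases}
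\end{align}
\end{conjecture}

\section{Quantum R\'enyi entropies of a bit}

By a \emph{channel} $W$ we mean a state $\rho_{XB}=\sum_{j=0}^1p_j|j\rangle\langle j|\otimes\sigma_j$ with $B$ finite-dimensional. The prior $(p_0,p_1)$ is arbitrary, except that the names BSC, BEC and PSC always refer to a uniform prior. For a PSC, both $\sigma_j$ are pure. We use the sandwiched and the Petz--Arimoto conditional entropies~\cite{Tom},
\begin{align}
\Hs_\alpha(X|B)&=\frac1{1-\alpha}\log\tr\Big(\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_{XB}\,\rho_B^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha,\label{eq:Hs}\\
\Hp_\alpha(X|B)&=\frac\alpha{1-\alpha}\log\tr\big(\tr_X\rho_{XB}^\alpha\big)^{1/\alpha}.
\end{align}
Both lie in $[0,\log2]$. Negative powers are taken on the support. The channel $W_1\boxast W_2$ is the state of $(X_1+X_2,B_1B_2)$, where the two channels are independent and the sum is taken modulo two.

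Fix $\alpha\in(0,\infty)\setminus\{1\}$ and put $L=2^{\alpha-1}$. A \emph{normalized pair} consists of two positive semidefinite operators
\begin{align}
U=S+T,\qquad V=S-T,\qquad\text{with}\quad \tr S^\alpha=1.
\end{align}
A channel defines such a pair: conjugate $2p_0\sigma_0$ and $2p_1\sigma_1$ by $\rho_B^{(1-\alpha)/2\alpha}$, so that $S=\rho_B^{1/\alpha}$. Conjugation by $S^{(\alpha-1)/2}$ undoes this. Hence every normalized pair comes from a channel, and we identify the two. The entropy $H=\Hs_\alpha(X|B)$ is encoded in
\begin{align}\label{eq:Q}
Q=\tfrac12\tr(U^\alpha+V^\alpha)=L\,e^{(1-\alpha)H}.
\end{align}
The pair of $W_1\boxast W_2$ is $S_1\otimes S_2\pm T_1\otimes T_2$, and we denote its value of $Q$ by $Q_{12}$. A \emph{flagged mixture} uses the channel $(U_l,V_l)$ with probability $\theta_l$ and reveals $l$. Its pair is $\bigoplus_l\theta_l^{1/\alpha}(U_l,V_l)$.

A BSC with crossover probability $p$ has $Q=g(t)$, where
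\begin{align}
t=(1-2p)^2,\qquad g(t)=\tfrac12\big[(1+\sqrt t)^\alpha+(1-\sqrt t)^\alpha\big].
\end{align}
For a general channel we define $t,\hat t\in[0,1]$ by
\begin{align}\label{eq:t}
g(t)=Q,\qquad g(\hat t)=L/Q.
\end{align}
Under the substitution~\eqref{eq:Q}, the three functions from the introduction become
\begin{align}\label{eq:three}
Q_{\BSC}=g(t_1t_2),\qquad Q_{\PSC}=\frac{Q_1Q_2}{L}\,g(\hat t_1\hat t_2),\qquad Q_{\BEC}=1+\frac{(Q_1-1)(Q_2-1)}{L-1}.
\end{align}
Since $(L-1)Q_{\BEC}=L+Q_1Q_2-Q_1-Q_2$, the last of these has the symmetry
\begin{align}\label{eq:becsym}
Q_{\BEC}(Q_1,Q_2)=\frac{Q_1Q_2}{L}\,Q_{\BEC}(L/Q_1,L/Q_2).
\end{align}

The \emph{dual pair} is defined on $B\oplus B$ by
\begin{align}\label{eq:dual}
\hat S=(2Q)^{-1/\alpha}\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad
\hat T=(2Q)^{-1/\alpha}\begin{pmatrix}0&G\\G^*&0\end{pmatrix},\qquad G=U^{1/2}V^{1/2}.
\end{align}
This is a matrix form of the construction behind the symmetry lemma~\cite[Lemma V.2]{HGT}, which rests on channel duality~\cite{Renes}. With $R_\pm=(U^{1/2},\pm V^{1/2})$ we have $\hat S\pm\hat T=(2Q)^{-1/\alpha}R_\pm^*R_\pm$ and $R_\pm R_\pm^*=2S$. So the dual is a normalized pair with
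\begin{align}
\hat Q=L/Q,
\end{align}
that is, with entropy $\log2-H$.

For $\alpha\in\{4,5\}$, three traces carry all the information that we need:
\begin{align}
a=\tr S^{\alpha-2}T^2,\qquad b=\tr S^{\alpha-3}TST,\qquad c=\tr S^{\alpha-4}T^4.
\end{align}
They are affine under flagged mixtures and multiplicative under $\boxast$. The following table lists $L$ and $g$, and defines the coordinates $x,y$, two constants $\gamma,r$ and a function $z$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccccccc}
\toprule
$\alpha$&$L$&$g(t)$&$x$&$y$&$\gamma$&$r$&$z(t)$\\
\midrule
$4$&$8$&$1+6t+t^2$&$\sqrt2\,(a-b)$&$b-c$&$6/7$&$\sqrt2/3$&$\frac{7t(1+3t)}{2(3+t)}$\\
$5$&$16$&$1+10t+5t^2$&$a-b$&$b-c$&$10/3$&$1/2$&$3t$\\
\bottomrule
\end{tabular}
\end{center}

\begin{restatable}[Combining in coordinates]{lemma}{LemCoord}\label{lem:coord}
Let $\alpha\in\{4,5\}$. Every channel has $x,y\ge0$, and its dual has coordinates $(\hat x,\hat y)=\frac{\sqrt L}{Q}(y,x)$. Any two channels satisfy
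\begin{align}\label{eq:bilinear}
Q_{12}=Q_{\BEC}+\gamma\big[x_1x_2+y_1y_2+r(x_1y_2+y_1x_2)\big].
\end{align}
\end{restatable}

We now locate the three special channels with a given value of $Q$. Put
\begin{align}
\eta=t(1-t),\qquad \xi=\frac{Q}{\sqrt L}\,\hat t(1-\hat t).
\end{align}
The BEC has $a=b=c$. The BSC has $(a,b,c)=(t,t,t^2)$, as does the scalar pair $1\pm\sqrt t$. The dual of the scalar pair $1\pm\sqrt{\hat t}$ consists of two rank-one operators that are exchanged by conjugation with $\mathrm{diag}(1,-1)$. It is therefore the PSC with the given $Q$. By Lemma~\ref{lem:coord},
\begin{align}\label{eq:points}
(x,y)_{\BEC}=(0,0),\qquad (x,y)_{\BSC}=(0,\eta),\qquad (x,y)_{\PSC}=(\xi,0).
\end{align}

\section{Trace inequalities}

In view of~\eqref{eq:bilinear}, a lower bound on the combined entropy requires control of how large $(x,y)$ can be at fixed $Q$. This control comes from a fourth trace,
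\begin{align}
d=\tfrac12\tr\big(U^{\alpha-3}VUV+V^{\alpha-3}UVU\big).
\end{align}

\begin{restatable}[Trace inequality]{lemma}{LemTrace}\label{lem:trace}
For $\alpha\in\{4,5\}$, every channel satisfies $c,d\ge0$ and $(a-c)^2\le c\,d$.
\end{restatable}

At $\alpha=5$ the proof is a sum of Hermitian squares, a method familiar from work on the Bessis--Moussa--Villani problem~\cite{Haegele}. At $\alpha=4$ the lemma says that
\begin{align}
\tr(U-V)^2UV\le\sqrt{\tr(U-V)^4\;\tr(UV)^2}\qquad\text{for all }U,V\ge0.
\end{align}
A direct application of Cauchy--Schwarz would give the larger quantity $\tr U^2V^2$ in place of $\tr(UV)^2$. We prove instead a majorization in the eigenbasis of $U-V$ and sum it over spectral layers. Layer decompositions are used for other trace inequalities in~\cite{CL}.

Lemma~\ref{lem:trace} is tight for the BSC. Linearizing it there, and doing the same for the dual channel, confines $(x,y)$ to two half-planes.

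\begin{restatable}[Tangent bounds]{lemma}{LemTangent}\label{lem:tangent}
Let $\alpha\in\{4,5\}$. For any channel, set $k=r(1+z(t))$ and $\hat k=r(1+z(\hat t))$. Then
\begin{align}\label{eq:tangent}
y+kx\le\eta,\qquad x+\hat ky\le\xi.
\end{align}
Moreover, the slopes satisfy
\begin{align}\label{eq:slopes}
k,\hat k\ge r,\qquad \sqrt{k\hat k}+\sqrt{(k-r)(\hat k-r)}\ge1.
\end{align}
\end{restatable}

\section{Optimal bounds with quantum side information}

Neither branch of~\eqref{eq:falpha} is a valid bound for all channels. The next lemma shows that, under condition~\eqref{eq:slopes}, at least one of them is valid for each given pair of channels.

\begin{restatable}[Dichotomy]{lemma}{LemDich}\label{lem:dich}
Let $r\ge0$, and let $(k_1,\hat k_1)$ and $(k_2,\hat k_2)$ both satisfy~\eqref{eq:slopes}. Then for all $x_1,y_1,x_2,y_2\ge0$,
\begin{align}
x_1x_2+y_1y_2+r(x_1y_2+y_1x_2)\le\max\big\{(y_1+k_1x_1)(y_2+k_2x_2),\ (x_1+\hat k_1y_1)(x_2+\hat k_2y_2)\big\}.
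\end{align}
\end{restatable}

This leads to our main result, which confirms Conjecture~\ref{conj} at orders four and five. Its substance is the lower bound. The upper bound can already be read off from Lemma~\ref{lem:coord}.

\begin{restatable}[$\Hs_\alpha$ BSC-PSC bound]{theorem}{ThmMain}\label{thm:main}
Let $\alpha\in\{4,5\}$. Let $(X_1,B_1)$ and $(X_2,B_2)$ be independent, where the $X_i$ are bits with arbitrary priors and the $B_i$ are finite-dimensional quantum systems. With $H_i=\Hs_\alpha(X_i|B_i)$,
\begin{align}
f_\alpha(H_1,H_2)\le\Hs_\alpha(X_1+X_2|B_1B_2)\le f_\alpha^{\BEC}(H_1,H_2).
\end{align}
The lower bound is attained by two BSCs if $H_1+H_2\le\log2$ and by two PSCs if $H_1+H_2\ge\log2$. The upper bound is attained by two BECs, and every intermediate value occurs.
\end{restatable}

The proof also shows that $f_\alpha^{\PSC}<f_\alpha^{\BSC}$ whenever $H_1+H_2>\log2$ and $H_1,H_2<\log2$. In that region, the theorem gives the exact amount by which quantum side information can undercut the classical bound.

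The chain rule~\cite[Lemma V.1]{HGT} carries the theorem over to the variable node. The result is the quantum version of the Arimoto bounds~\cite[Theorems III.2 and III.3]{HGT} at orders $\frac14$ and $\frac15$.

\begin{restatable}[Variable node]{corollary}{CorVar}\label{cor:var}
In the setting of Theorem~\ref{thm:main}, let instead $H_i=\Hp_{1/\alpha}(X_i|B_i)$. Then
\begin{align}
H_1+H_2-f_\alpha^{\BEC}(H_1,H_2)\le\Hp_{1/\alpha}(X_2|X_1+X_2,B_1B_2)\le H_1+H_2-f_\alpha(H_1,H_2),
\end{align}
and every value in this interval occurs.
\end{restatable}

\subsection{Special case: $\alpha=5$}

At order five, Lemma~\ref{lem:trace} is tight for the PSC as well. As a consequence, the constraints found so far describe the possible triples $(a,b,c)$ completely. We call a channel \emph{useless} if $T=0$.

\begin{restatable}{proposition}{PropHull}\label{prop:hull}
Let $\alpha=5$. Every channel has the same $(a,b,c)$ as some flagged mixture of one BSC, one PSC and a useless channel.
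\end{restatable}

Since $a,b,c$ are multiplicative, such a mixture can replace the channel at a check node of any degree without changing the entropy $\Hs_5$. For inputs of equal entropy we can carry out the remaining optimization.

\begin{restatable}[Check nodes of any degree]{theorem}{ThmMany}\label{thm:many}
Let $n\ge2$ and $H\in[0,\log2]$. Among independent channels with $\Hs_5(X_i|B_i)=H$ for all $i$, the minimum of $\Hs_5(X_1+\dots+X_n|B_1\cdots B_n)$ is attained by $n$ BSCs or by $n$ PSCs.
\end{restatable}

\subsection{One classical or pure state channel for general $\alpha$}

At non-integer orders the expansion into finitely many traces is unavailable. If one channel is classical, however, only real linear combinations of $U_2$ and $V_2$ enter $Q_{12}$. Such problems fall under the reduction to commuting matrices due to Hein\"avaara~\cite{Hein}, whose measure has also been used to represent the quantum relative entropy~\cite{Schmitt}. Duality then covers the case of one PSC.

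\begin{restatable}{proposition}{PropGeneral}\label{prop:general}
Let $\alpha\in(0,1)\cup(1,2]\cup[3,\infty)$, and let $W_2$ be any channel. Write $H_1,H_2,H_{12}$ for the entropies $\Hs_\alpha$ of $W_1$, $W_2$ and $W_1\boxast W_2$.
\begin{enumerate}
\item If the outputs of $W_1$ commute, then $f_\alpha^{\BSC}(H_1,H_2)\le H_{12}\le f_\alpha^{\BEC}(H_1,H_2)$.
\item If $W_1$ is a PSC, then $f_\alpha^{\PSC}(H_1,H_2)\le H_{12}\le f_\alpha^{\BEC}(H_1,H_2)$.
\end{enumerate}
For $\alpha\in[2,3]$ all inequalities are reversed. Each bound is attained within the stated class.
\end{restatable}

\section{Conclusions}

At orders four and five, the smallest entropy of a sum of two bits with quantum side information is attained by binary symmetric or by pure state channels, and the change from one family to the other takes place at $H_1+H_2=\log2$. The proof does not need to know in advance which branch applies. It uses one estimate that is tight at the BSC, the dual of that estimate, and the fact that the two resulting bounds cannot fail together.

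The restriction on $\alpha$ enters through~\eqref{eq:bilinear}, where the deviation from the erasure value involves only two coordinates per channel. From $\alpha=6$ on, further traces appear. Extending the argument to those orders, or to the von Neumann entropy, would require an estimate to replace this identity.

\appendices

\section{Proofs}

Each result is restated and then proved, in the order of the main text.

\LemCoord*
\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Expand $\frac12\sum_\pm\tr(S\pm T)^\alpha$. Only words with an even number of letters $T$ survive. Grouping them by cyclic shifts gives
\begin{align}
Q=1+w_aa+w_bb+w_cc,\qquad Q_{12}=1+w_aa_1a_2+w_bb_1b_2+w_cc_1c_2,
\end{align}
where $(w_a,w_b,w_c)=(4,2,1)$ for $\alpha=4$ and $(5,5,5)$ for $\alpha=5$. The weights sum to $L-1$, so Lagrange's identity yields
\begin{align}
(L-1)(Q_{12}-Q_{\BEC})={}&w_aw_b(a_1-b_1)(a_2-b_2)+w_bw_c(b_1-c_1)(b_2-c_2)\nonumber\\
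&+w_aw_c(a_1-c_1)(a_2-c_2).
\end{align}
Substituting $a-c=(a-b)+(b-c)$ gives~\eqref{eq:bilinear}.

For a word $w$ in $U$ and $V$, let $[w]$ be the average of its trace and of the trace with $U$ and $V$ exchanged. The block form~\eqref{eq:dual} gives
\begin{align}
Q\hat a=[U^{\alpha-1}V],\qquad Q\hat b=[U^{\alpha-2}V^2],\qquad Q\hat c=[U^{\alpha-3}VUV]=d.
\end{align}
Exchanging $U$ and $V$ changes the sign of $T$, so again only even words in $T$ contribute. We find
\begin{align}
\alpha=4:&&Q\hat a&=1-c,& Q\hat b&=1-2b+c,& d&=1-4a+2b+c,\label{eq:words4}\\
\alpha=5:&&Q\hat a&=1+a+b-3c,& Q\hat b&=1+a-3b+c,& d&=1-3a+b+c.\label{eq:words5}
\end{align}
Taking differences gives $Q\hat x=\sqrt L\,y$ and $Q\hat y=\sqrt L\,x$ in both cases.

In an eigenbasis of $S$, with eigenvalues $s_i\ge0$,
\begin{align}
a-b=\frac12\sum_{i,j}|T_{ij}|^2(s_i^{\alpha-3}-s_j^{\alpha-3})(s_i-s_j)\ge0.
\end{align}
Thus $x\ge0$ for every normalized pair. Applying this to the dual pair gives $y\ge0$.
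\end{proof}

\LemTrace*
\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We have $c\ge0$ for every pair, and hence also $d=Q\hat c\ge0$.

\emph{Order five.} For real $\lambda$, positivity of $U$ gives
\begin{align}
0\le\tr(UV-\lambda T^2)\,U\,(VU-\lambda T^2)=\tr U^2VUV-2\lambda\tr T^2UVU+\lambda^2\tr UT^4.
\end{align}
Average this with the same inequality for $U$ and $V$ exchanged. The part of $UVU$ that is even in $T$ is $S^3-ST^2-T^2S+TST$, and its trace against $T^2$ is $a-c$. We obtain $d-2\lambda(a-c)+\lambda^2c\ge0$ for all real $\lambda$, which is the claim.

\emph{Order four.} Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $T^2$, and let $\lambda_1\ge\lambda_2\ge\dots$ be those of $G^*G=V^{1/2}UV^{1/2}$. Then $c=\sum_j\mu_j^2$ and $d=\sum_j\lambda_j^2$. From $UV=S^2-T^2+TS-ST$ we get $a-c=\tr T^2UV$, and this is non-negative by Lemma~\ref{lem:coord}. By Cauchy--Schwarz it suffices to show
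\begin{align}\label{eq:major}
\tr T^2UV\le\sum_j\mu_j\lambda_j.
\end{align}
This inequality does not involve the normalization. By continuity we may assume $U,V>0$.

Choose an orthonormal eigenbasis of $T$, ordered by decreasing $\mu_j$. Let $E_m$ be the isometry whose columns are the first $m$ basis vectors. Fix $m$, write $E=E_m$, and put $U_0=E^*UE$ and $V_0=E^*VE$. Since $EE^*$ commutes with $U-V$, the off-diagonal blocks of $U$ and $V$ agree:
\begin{align}
C:=E^*U(I-EE^*)=E^*V(I-EE^*),\qquad\text{so that}\qquad E^*UVE=U_0V_0+CC^*.
\end{align}
The operators $J_U=U^{1/2}EU_0^{-1/2}$ and $J_V=V^{1/2}EV_0^{-1/2}$ are isometries defined on $\mathbb C^m$, and
\begin{align}
J_U^*GJ_V=U_0^{-1/2}E^*UVE\,V_0^{-1/2}=U_0^{1/2}V_0^{1/2}+U_0^{-1/2}CC^*V_0^{-1/2}.
\end{align}
The Hilbert--Schmidt inner product of the two summands is $\tr CC^*$. Ky Fan's maximum principle therefore gives
\begin{align}\label{eq:kyfan}
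\sum_{j\le m}\lambda_j\ge\|GJ_V\|_2^2\ge\|J_U^*GJ_V\|_2^2\ge\tr U_0V_0+2\tr CC^*\ge\tr E_m^*UVE_m.
\end{align}
Finally, $T^2=\sum_m(\mu_m-\mu_{m+1})E_mE_m^*$, where $\mu_{\dim B+1}=0$. Multiplying~\eqref{eq:kyfan} by $\mu_m-\mu_{m+1}\ge0$ and summing over $m$ proves~\eqref{eq:major}.
\end{proof}

\LemTangent*
\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
\emph{The half-planes.} Lemma~\ref{lem:trace} and the arithmetic-geometric mean inequality give
\begin{align}\label{eq:lin}
(1-t)^2c+t^2d-2t(1-t)(a-c)\ge0.
\end{align}
Put $u=a-b$ and $v=y-\eta$, so that $a-c=t(1-t)+u+v$.

For $\alpha=4$, the relations $g(t)=Q=1+7c+4u+6y$ and~\eqref{eq:words4} give
\begin{align}
c=t^2-\frac{4u+6v}7,\qquad d=(1-t)^2-\frac{24u+8v}7.
\end{align}
Then~\eqref{eq:lin} becomes $(2+3t+7t^2)u+(3+t)v\le0$. This is $y+kx\le\eta$, because $u=x/\sqrt2$ and $k=\frac{2+3t+7t^2}{\sqrt2(3+t)}$.

For $\alpha=5$, the relations $g(t)=Q=1+15c+5u+10y$ and~\eqref{eq:words5} give
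\begin{align}
c=t^2-\frac{u+2v}3,\qquad d=(1-t)^2-\frac{8u+4v}3.
\end{align}
Then~\eqref{eq:lin} becomes $(1+t)\big[(1+3t)u+2v\big]\le0$, which is again $y+kx\le\eta$.

For the dual pair the same bound reads $\hat y+\hat k\hat x\le\hat t(1-\hat t)$. By Lemma~\ref{lem:coord}, this is $x+\hat ky\le\xi$.

\emph{The slopes.} Write $z=z(t)$ and $\hat z=z(\hat t)$. Both are non-negative, so $k,\hat k\ge r$. The remaining claim is $\sqrt{(1+z)(1+\hat z)}\ge r^{-1}-\sqrt{z\hat z}$. Comparing squares, it suffices to prove
\begin{align}\label{eq:zz}
z+\hat z+\frac2r\sqrt{z\hat z}\ge\frac1{r^2}-1.
\end{align}

For $\alpha=5$, put $s=t+\hat t$ and $p=t\hat t$. Then~\eqref{eq:zz} reads $s+4\sqrt p\ge1$. Regarding $g$ as a polynomial, which is increasing on $[0,\infty)$, we have
\begin{align}
g(1)=g(t)g(\hat t)=1+10s+5s^2+90p+50sp+25p^2\le g(s+9p).
\end{align}
Hence $s+9p\ge1$. If $\sqrt p\ge\frac14$ there is nothing to prove. Otherwise $9p\le4\sqrt p$, and the claim follows.

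For $\alpha=4$, put $\zeta(t)=\frac27z(t)=\frac{t(1+3t)}{3+t}$. Then~\eqref{eq:zz} reads
\begin{align}\label{eq:zeta}
\zeta(t)+\zeta(\hat t)+\sqrt{18\,\zeta(t)\zeta(\hat t)}\ge1.
\end{align}
Let $t'=\frac{1-t}{1+5t}$, and now put $s=t+t'$ and $p=tt'$, so that $s=1-5p$. Then
\begin{align}
g(t)g(t')=1+6s+s^2+34p+6sp+p^2=8-4p^2\le g(t)g(\hat t),
\end{align}
so $t'\le\hat t$. Since $\zeta$ is increasing, it is enough to prove~\eqref{eq:zeta} with $t'$ in place of $\hat t$. Using $(3+t)(3+t')=12-14p$, $(1+3t)(1+3t')=4-6p$ and $\zeta(t)=3t-8+\frac{24}{3+t}$, we find
\begin{align}
\zeta(t)\zeta(t')=\frac{p(2-3p)}{6-7p},\qquad 1-\zeta(t)-\zeta(t')=\frac{p(52-105p)}{6-7p}.
\end{align}
It remains to check that
\begin{align}
18(2-3p)(6-7p)\ge p(52-105p)^2.
\end{align}
From $1=s+5p\ge2\sqrt p+5p$ we get $p\le0.09$. On $[0,0.09]$ the left side is decreasing. The right side is increasing there, since its derivative is $(52-105p)(52-315p)$. At $p=0.09$ the left side is $18\cdot1.73\cdot5.37>167$ and the right side is $0.09\cdot42.55^2<163$.
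\end{proof}

\LemDich*
\begin{proof}[Proof of Lemma~\ref{lem:dich}]
Suppose that the left side exceeds both products. Expanding them gives
\begin{align}
(1-k_1k_2)\,x_1x_2&>(k_1-r)\,x_1y_2+(k_2-r)\,y_1x_2,\\
(1-\hat k_1\hat k_2)\,y_1y_2&>(\hat k_1-r)\,y_1x_2+(\hat k_2-r)\,x_1y_2.
\end{align}
The right sides are non-negative. Hence all $x_i,y_i$ are positive, $k_1k_2<1$ and $\hat k_1\hat k_2<1$. Put $\kappa_i=(k_i\hat k_i)^{1/2}$ and $\epsilon_i=\big((k_i-r)(\hat k_i-r)\big)^{1/2}$.

Multiply the two inequalities, apply Cauchy--Schwarz on the right, and divide by $x_1x_2y_1y_2$. This gives
\begin{align}
(\epsilon_1+\epsilon_2)^2<(1-k_1k_2)(1-\hat k_1\hat k_2)\le(1-\kappa_1\kappa_2)^2,
\end{align}
where the last step uses $k_1k_2+\hat k_1\hat k_2\ge2\kappa_1\kappa_2$. Since $\kappa_1\kappa_2<1$, we conclude that $\kappa_1\kappa_2<1-\epsilon_1-\epsilon_2$. In particular $\epsilon_1,\epsilon_2<1$. But~\eqref{eq:slopes} says that $\kappa_i\ge1-\epsilon_i$, so
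\begin{align}
\kappa_1\kappa_2\ge(1-\epsilon_1)(1-\epsilon_2)\ge1-\epsilon_1-\epsilon_2,
\end{align}
a contradiction.
\end{proof}

\ThmMain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:coord}, \ref{lem:tangent} and~\ref{lem:dich} together give
\begin{align}
0\le Q_{12}-Q_{\BEC}\le\gamma\max\{\eta_1\eta_2,\ \xi_1\xi_2\}.
\end{align}
Applying~\eqref{eq:bilinear} to BSCs with parameters $t_1,t_2$ shows that $Q_{\BSC}=Q_{\BEC}+\gamma\eta_1\eta_2$. Now apply it to BSCs with parameters $\hat t_1,\hat t_2$, multiply by $Q_1Q_2/L$ and use~\eqref{eq:becsym}. This shows that $Q_{\PSC}=Q_{\BEC}+\gamma\xi_1\xi_2$. Therefore
\begin{align}\label{eq:Qmain}
Q_{\BEC}\le Q_{12}\le\max\{Q_{\BSC},Q_{\PSC}\}.
\end{align}

Next we determine which term of the maximum is larger. We have the factorization $(g(t)-1)(L-g(t))=t(1-t)\,m(t)$, where
\begin{align}
m(t)=(6+t)(7+t)\quad(\alpha=4),\qquad m(t)=25(2+t)(3+t)\quad(\alpha=5).
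\end{align}
Since $(\hat Q-1)(L-\hat Q)=\frac L{Q^2}(Q-1)(L-Q)$, it follows that
\begin{align}\label{eq:phi}
\xi=\eta\,\frac{\phi(t)}{\phi(\hat t)},\qquad\text{where}\quad \phi=\frac m{\sqrt g}.
\end{align}
The function $\phi$ is strictly decreasing on $[0,1]$. For $\alpha=4$ we have $g(t)\le2(3+t)$, and so
\begin{align}
(\log\phi)'=\frac1{6+t}+\frac1{7+t}-\frac{3+t}{g(t)}\le\frac{13}{42}-\frac12<0.
\end{align}
For $\alpha=5$ we have $g(t)\le4(1+t)^2$, and so
\begin{align}
(1+t)(\log\phi)'=\frac{1+t}{2+t}+\frac{1+t}{3+t}-\frac{5(1+t)^2}{g(t)}\le\frac23+\frac12-\frac54<0.
\end{align}

The condition $H_1+H_2\le\log2$ means $Q_1Q_2\ge L$, that is, $t_1\ge\hat t_2$ and $t_2\ge\hat t_1$. By~\eqref{eq:phi} we then have $\xi_1\xi_2\le\eta_1\eta_2$, and the maximum in~\eqref{eq:Qmain} is $Q_{\BSC}$. If $H_1+H_2\ge\log2$, these comparisons are reversed and the maximum is $Q_{\PSC}$. The two values differ when $H_1+H_2\ne\log2$ and $0<H_1,H_2<\log2$. As $Q$ is a decreasing function of the entropy,~\eqref{eq:Qmain} is the asserted pair of bounds.

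By~\eqref{eq:points} and~\eqref{eq:bilinear}, two BSCs, two PSCs and two BECs give $Q_{12}=Q_{\BSC}$, $Q_{\PSC}$ and $Q_{\BEC}$, respectively. Finally, start from channels attaining the lower bound and replace $W_1$ by a flagged mixture of $W_1$ and the BEC of the same entropy. This keeps $Q_1$ fixed and multiplies $(x_1,y_1)$ by an arbitrary factor in $[0,1]$. By~\eqref{eq:bilinear}, every intermediate value occurs.
\end{proof}

\CorVar*
\begin{proof}[Proof of Corollary~\ref{cor:var}]
We write out the chain rule of~\cite{HGT} in terms of pairs, for arbitrary priors. Given a channel, let $A_j=(p_j\sigma_j)^{1/\alpha}$ and $M=\tr(A_0+A_1)^\alpha$. Then $M=e^{(\alpha-1)H}$ with $H=\Hp_{1/\alpha}(X|B)$. The pair $(U,V)=2M^{-1/\alpha}(A_0,A_1)$ is normalized and has $Q=L/M$. It thus describes a channel $W'$ whose entropy $\Hs_\alpha$ equals $H$. Every normalized pair arises in this way.

For two channels, the definition of $\Hp_{1/\alpha}$ gives
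\begin{align}
e^{(\alpha-1)\Hp_{1/\alpha}(X_2|X_1+X_2,B_1B_2)}
&=\sum_{l=0}^1\tr\Big(\sum_{j=0}^1A^{(1)}_{j\oplus l}\otimes A^{(2)}_j\Big)^\alpha\\
&=\frac{M_1M_2}{2^\alpha}\sum_\pm\tr(S_1\otimes S_2\pm T_1\otimes T_2)^\alpha=M_1M_2\,\frac{Q_{12}}L.
\end{align}
So the variable node entropy equals $H_1+H_2-\Hs_\alpha(W_1'\boxast W_2')$. Apply Theorem~\ref{thm:main} to $W_1'$ and $W_2'$.
\end{proof}

\PropHull*
\begin{proof}[Proof of Proposition~\ref{prop:hull}]
We use the vector $(c,d,x,y)$, which determines $(a,b,c)$ and is affine under flagged mixtures. By~\eqref{eq:words5}, every channel satisfies
\begin{align}\label{eq:affine}
c+d+3x+2y=1.
\end{align}
Applying this to the dual and using $Q=1+15c+5x+10y$ gives $(\hat c,\hat d,\hat x,\hat y)=(d,16c,4y,4x)/Q$. The useless channel has the vector $(0,1,0,0)$. The vectors of the BSC and the PSC are positive multiples of
\begin{align}\label{eq:vectors}
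\big(t^2,\ (1-t)^2,\ 0,\ t(1-t)\big)\qquad\text{and}\qquad\big((1-\hat t)^2,\ 16\hat t^2,\ 4\hat t(1-\hat t),\ 0\big).
\end{align}
So for every $\lambda>0$ there is a BSC proportional to $(1,\lambda^2,0,\lambda)$ and a PSC proportional to $(1,\lambda^2,\lambda,0)$.

Now take any channel. If $x+y=0$, then $a=b=c\in[0,1]$, and a mixture of the noiseless BSC and the useless channel has the same triple. Otherwise, Lemma~\ref{lem:trace} gives $0<(x+y)^2\le cd$. With $\lambda=(x+y)/c$,
\begin{align}
(c,d,x,y)=\frac y\lambda\,(1,\lambda^2,0,\lambda)+\frac x\lambda\,(1,\lambda^2,\lambda,0)+(d-\lambda^2c)\,(0,1,0,0).
\end{align}
This is a non-negative combination of the vectors of three channels of the required types. By~\eqref{eq:affine}, the weights of these channels sum to one.
\end{proof}

\ThmMany*
\begin{proof}[Proof of Theorem~\ref{thm:many}]
The value of $Q$ for the sum of the $n$ bits is $1+5\big(\prod_ia_i+\prod_ib_i+\prod_ic_i\big)$. All factors are non-negative. By the arithmetic-geometric mean inequality this value is at most $1+\frac5n\sum_iF(a_i,b_i,c_i)$, where $F=a^n+b^n+c^n$, and equality holds for identical channels.

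Let $Q$ be the common value of the individual channels and put $N=(Q+4)/5$, so that $N=1+a+b+c$. By~\eqref{eq:words5}, the inequality of Lemma~\ref{lem:trace} is equivalent to $(a+c)^2\le Nc$. Every triple $(a_i,b_i,c_i)$ therefore lies in the compact convex set
\begin{align}
\mathcal R=\big\{(a,b,c):\ a\ge b\ge c,\quad a+b+c=N-1,\quad (a+c)^2\le Nc\big\},
\end{align}
which is contained in the non-negative orthant. It suffices to show that the BSC or the PSC maximizes $F$ on $\mathcal R$.

Since $F$ is strictly convex, any maximizer is an extreme point of $\mathcal R$. Suppose first that the quadratic constraint is strict there. Then the point must be $a=b=c$, which is the unique minimizer of $F$ on $\mathcal R$. So $\mathcal R$ is a single point and there is nothing to prove. Otherwise, with $\omega=(a+c)/N\ge0$,
\begin{align}\label{eq:arc}
a=N\omega(1-\omega),\qquad b=N(1-\omega)-1,\qquad c=N\omega^2.
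\end{align}
If $a=b$, then $(a+c)^2=(1+2a+c)c$ gives $c=a^2$, and the point is the BSC. If $b=c$, then $\omega^2+\omega=1-1/N$ determines $\omega$. The point is then the PSC, which by~\eqref{eq:vectors} has $b=c$ and equality in the quadratic constraint.

It remains to exclude $a>b>c$. In this case $0<\omega<\frac12$, and the curve~\eqref{eq:arc} stays in $\mathcal R$ for nearby $\omega$. The derivative of $F$ along the curve must vanish, so
\begin{align}
b^{n-1}=(1-2\omega)a^{n-1}+2\omega c^{n-1}.
\end{align}
As $0<b<a$, this implies $b^{n-2}\ge(1-2\omega)a^{n-2}$. We also have
\begin{align}
a^{n-1}-c^{n-1}\le(n-1)a^{n-2}(a-c)=(n-1)N\omega(1-2\omega)a^{n-2}.
\end{align}
The second derivative along the curve therefore satisfies
\begin{align}
F''&=n(n-1)N^2\big[(1-2\omega)^2a^{n-2}+b^{n-2}+4\omega^2c^{n-2}\big]-2nN(a^{n-1}-c^{n-1})\\
&\ge2n(n-1)N^2(1-2\omega)^2a^{n-2}>0.
\end{align}
This is impossible at a maximum.
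\end{proof}

\PropGeneral*
\begin{proof}[Proof of Proposition~\ref{prop:general}]
We use the following consequence of~\cite[Theorem 1.4 and Lemma 1.6]{Hein}. For positive semidefinite matrices $U,V$ there is a positive measure $\mu$ on $[0,\infty)^2$ such that, for all $\alpha>0$ and $\lambda,\lambda'\ge0$,
\begin{align}
\tr(\lambda U+\lambda'V)^\alpha=\alpha(\alpha+1)\int(\lambda u+\lambda'v)^\alpha\,d\mu(u,v).
\end{align}

1) Apply this to $(U_2,V_2)$. Let $\nu$ be the image of the measure $\alpha(\alpha+1)\big(\frac{u+v}2\big)^\alpha d\mu$ under the map $(u,v)\mapsto\big(\frac{u-v}{u+v}\big)^2$. Since $\tr S_2^\alpha=1$, it is a probability measure on $[0,1]$. For $|\theta|\le1$,
\begin{align}
\Phi(\theta):=\frac12\sum_\pm\tr(S_2\pm\theta T_2)^\alpha=\int g(\theta^2\tau)\,d\nu(\tau).
\end{align}
The outputs of $W_1$ commute, so in a suitable basis $S_1=\mathrm{diag}(s_j)$ and $T_1=\mathrm{diag}(\theta_js_j)$ with $|\theta_j|\le1$. Then $Q_2=\Phi(1)$ and $Q_{12}=\sum_js_j^\alpha\Phi(\theta_j)$.

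By Carath\'eodory's theorem we can replace $\nu$ by a finitely supported probability measure without changing the finitely many values $\Phi(1)$ and $\Phi(\theta_j)$. The new measure describes a flagged mixture of BSCs. Replacing $W_2$ by this classical channel changes neither $H_2$ nor $H_{12}$, and Theorem~\ref{thm:classical} applies.

2) For a PSC, a unitary exchanges the two outputs and commutes with their average. Hence $U_1=w|\psi_0\rangle\langle\psi_0|$ and $V_1=w|\psi_1\rangle\langle\psi_1|$, with the same $w>0$ and unit vectors of overlap $\theta\in[0,1]$. We have $Q_1=w^\alpha$, and $\tr S_1^\alpha=1$ gives $g(\theta^2)=L/Q_1$. Passing to Gram matrices, each of the operators $S_1\otimes S_2\pm T_1\otimes T_2$ has the same non-zero eigenvalues as
\begin{align}
\frac w2\begin{pmatrix}U_2&\pm\theta G_2\\ \pm\theta G_2^*&V_2\end{pmatrix}=\frac w2(2Q_2)^{1/\alpha}\big(\hat S_2\pm\theta\hat T_2\big).
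\end{align}
Let $W$ be the BSC with parameter $t=\theta^2$, and let $\hat W_2$ be the dual of $W_2$. Their entropies are $\log2-H_1$ and $\log2-H_2$. Taking traces of $\alpha$-th powers gives
\begin{align}
H_{12}=H_1+H_2-\log2+\Hs_\alpha(W\boxast\hat W_2).
\end{align}
The bounds now follow from part 1), the definition of $f_\alpha^{\PSC}$, and~\eqref{eq:becsym}.

In both parts, the BEC bound is attained when $W_2$ is a BEC. The other bound in 1) is attained by two BSCs. The other bound in 2) is attained when $W_2$ is also a PSC, with overlap $\theta'$, say. Indeed, the Gram matrix then has the eigenvalues $\frac12(Q_1Q_2)^{1/\alpha}(1\pm\theta\theta')$ and otherwise zeros, so $Q_{12}=Q_{\PSC}$.
\end{proof}

\end{document}
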